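\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\post}{\mu^{\mathbf{y}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ut}{\underline{t}}

\title{A Time-Reversal Proof of the Convergence Bound for\\ Score-Based Langevin Sampling in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the dimension-free Fisher information bound of Baldassari, Siahkoohi, Garnier, S\o{}lna and de Hoop for Langevin sampling with a score-based prior in a Hilbert space. Read forward and backward in time, the algorithm deviates from the exact Langevin diffusion by two drifts. Their half-sum controls the Fisher information, their half-difference controls the discretization error, and the parallelogram law yields the bound. The proof needs no Fokker--Planck equation, no estimate of the drift by the Fisher information, and no limit of finite-dimensional projections. It also improves the constants. The published statement requires corrections, chiefly to the step-size range and the score mismatch term, and we show by examples that they cannot be omitted.
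\end{abstract}

\section{Introduction}

In many inverse problems the unknown is a function, observed through a nonlinear map and corrupted by noise. The Bayesian solution is then a measure on a Hilbert space, usually not log-concave, and one wants sampling guarantees that survive refinement of the discretization.

Baldassari et al.\ \cite{BSGSH} study a preconditioned Langevin algorithm, $\infty$-PMC-RED, in which the prior enters through the score of a diffusion model. Their main result \cite[Theorem 1]{BSGSH} bounds the time-averaged Fisher information relative to the posterior. The bound has four dimension-free terms, which account for the initialization, the step size, the smoothing of the prior and the error of the score network. We derive it from the reversibility of the exact Langevin diffusion.

\paragraph{Related Work} The proofs of this type of bound that we know all follow one scheme. Its simplest form is the finite-dimensional argument of Balasubramanian et al.\ \cite[Theorems 2 and 7]{BCESZ}, which builds on Vempala and Wibisono \cite{VW}. One derives a Fokker--Planck equation for the interpolated chain and differentiates the entropy along it. The resulting error contains the second moment of the drift, which a separate lemma \cite{CELSZ} bounds by the Fisher information plus the trace of a Hessian. Sun et al.\ \cite{Sun} adapted this scheme to score-based priors, and recent work extends it to variance-reduced gradients \cite{Sahin}. In \cite{BSGSH} both lemmas are established for finite-dimensional projections and then passed to the limit under a product assumption on the initial law. Chewi and Wibisono \cite{CW} obtain better finite-dimensional rates with a different algorithm.

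Our tools are classical. The entropy approach to time reversal is due to F\"ollmer \cite{Fol}; see \cite{FW} for infinite dimensions. We construct the backward drift by L\'eonard's Riesz representation argument \cite{Leo}. The half-sum and half-difference are versions of Nelson's osmotic and current velocities \cite{Nel}. The duality formula for the former and the associated splitting of the entropy are known; see \cite{CCGL}. Cancelling a reversible drift between the two time directions is the idea of Lyons and Zheng \cite{LZ}, and time reversal is used to study entropy dissipation in \cite{FJ,KST}. The step we have not seen elsewhere is the use of the half-difference to absorb the error of the Euler scheme. We prove the time-reversal statements that we need.

\paragraph{Our Contribution}
\begin{itemize}
\item We prove the convergence bound directly in the Hilbert space, with smaller constants and without the product assumption on the initial law (Section \ref{sec:main}). The exact drift cancels from the increments of the chain, so the drift lemma of the usual scheme is unnecessary. We never differentiate a density or an entropy.
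\item We identify where the statement of \cite[Theorem 1]{BSGSH} has to be corrected, and give a counterexample for each point (Section \ref{sec:ex}). These examples play no part in the proof.
\end{itemize}

\section{Background}

\subsection{The Bayesian Setting}

Let $H$ be an infinite-dimensional separable Hilbert space with prior $\mu_0=\mathcal N(0,C_{\mu_0})$. The data $\mathbf y\in\mathbb R^m$ are the image of the unknown under a map $\mathcal A$, plus noise with density $\rho$. With $\Phi_0(x)=-\log\rho(\mathbf y-\mathcal A(x))$ and $\int e^{-\Phi_0}d\mu_0<\infty$, the posterior is $d\post\propto e^{-\Phi_0}d\mu_0$.

\subsection{Score-Based Diffusion Priors}

The diffusion model turns $U_0\sim\mu_0$ into $U_\tau=e^{-\tau/2}U_0+(1-e^{-\tau})^{1/2}Z$, where $Z\sim\mathcal N(0,C)$ is independent of $U_0$. Both $C$ and $C_{\mu_0}$ are symmetric, positive definite and trace class.

\begin{assumption}\label{a1}
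There is an orthonormal basis $(e_j)$ with $Ce_j=\lambda_je_j$ and $C_{\mu_0}e_j=\mu_{0j}e_j$, and the ratios $p_j=\lambda_j/\mu_{0j}$ are bounded.
\end{assumption}

In \cite{BSGSH} the last condition is written $\lambda_j/\mu_{0j}<+\infty$. It has to be understood uniformly in $j$; see Section \ref{sec:ex}.

Write $x^{(j)}=\langle x,e_j\rangle$. The score is $S(\tau,x)=-(1-e^{-\tau})^{-1}(x-e^{-\tau/2}\E[U_0\mid U_\tau=x])$. Gaussian conditioning in each coordinate gives
\[
S(\tau,x)^{(j)}=-s_jx^{(j)},\qquad s_j=\big(e^{-\tau}p_j^{-1}+1-e^{-\tau}\big)^{-1},
\]
so $s_j$ lies between $1$ and $p_j$. A network $S_\theta(\tau,\cdot)$ approximates $S(\tau,\cdot)$.

\subsection{Formulation of $\infty$-PMC-RED}

Fix $\alpha$ with $\Tr(C^{\alpha-2})<\infty$, since otherwise \cite[Theorem 1]{BSGSH} admits no step size. In particular $\alpha>2$. Put $\Sigma=C^{\alpha/2}$ and $\sigma_j=\lambda_j^{\alpha/2}$. The exact and learned drifts are $\Sigma g$ and $\Sigma g_\theta$, where
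\[
g(x)=-\Sigma C_{\mu_0}^{-1}x-\Sigma\nabla\Phi_0(x),\qquad
g_\theta(x)=C^{\frac\alpha2-1}S_\theta(\tau,x)-\Sigma\nabla\Phi_0(x).
\]
The operator $\Sigma C_{\mu_0}^{-1}$ is bounded by Assumption \ref{a1}. For a step size $\gamma$, let $\ut=\gamma\lfloor t/\gamma\rfloor$. The continuous interpolation of $\infty$-PMC-RED is
\begin{equation}\label{eq:alg}
X_t=X_{\ut}+(t-\ut)\,\Sigma g_\theta(X_{\ut})+\sqrt2\,\Sigma(W_t-W_{\ut}),\qquad X_0\sim\nu_0,
\end{equation}
extended by continuity across the grid points. Here $W$ is a cylindrical Wiener process independent of $X_0$. We denote the law of $X_t$ by $\nu_t$.

The error in the drift splits as
\begin{equation}\label{eq:split}
g_\theta-g=M_\tau+C^{\frac\alpha2-1}(S_\theta-S)(\tau,\cdot).
\end{equation}
The \emph{score mismatch} $M_\tau x=C^{\frac\alpha2-1}\big(S(\tau,x)+CC_{\mu_0}^{-1}x\big)$ has coordinates
\begin{equation}\label{eq:M}
(M_\tau x)^{(j)}=(1-e^{-\tau})\,\lambda_j^{\frac\alpha2-1}(p_j-1)\,s_jx^{(j)}.
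\end{equation}

\section{The Convergence Bound for $\infty$-PMC-RED}\label{sec:main}

We keep the remaining hypotheses of \cite{BSGSH}, apart from the factorization of $\nu_0$.

\begin{assumption}\label{a2}
$\Phi_0$ is $C^2$ and $\nabla\Phi_0$ is $L_{\Phi_0}$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
$S_\theta(\tau,\cdot)$ is $L_\tau$-Lipschitz, and $\|S_\theta(\tau,x)-S(\tau,x)\|\le\epsilon_\tau$ for all $x\in H$.
\end{assumption}

\begin{assumption}\label{a4}
$\mathcal A(x)$ depends only on $x^{(1)},\dots,x^{(D_0)}$, for some $D_0$.
\end{assumption}

\subsection{Measure-Theoretic Definitions}

As usual, $\KL(\nu\|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $\KL(\nu\|\mu)=\infty$ otherwise. The relative Fisher information is
\[
\FI(\nu)=\int_H\|w\|^2d\nu,\qquad w=C^{\frac\alpha2}\nabla\log\frac{d\nu}{d\post}.
\]
The gradient has its standard weak meaning (compare \cite[Section 10.4]{AGS}). That is, $w$ is the unique element of $L^2(\nu;H)$ such that
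\begin{equation}\label{eq:weak}
\int\phi\,w^{(j)}d\nu=-\int\big(\sigma_j\partial_j\phi+g^{(j)}\phi\big)\,d\nu
\end{equation}
whenever $\phi$ is a $C_c^\infty$ function of the first $D\ge\max\{j,D_0\}$ coordinates. For a smooth density, \eqref{eq:weak} is integration by parts against $\post$. We set $\FI(\nu)=\infty$ if $\nu\not\ll\post$ or if no such $w$ exists.

For $\nu\ll\post$, the Riesz representation theorem gives
\begin{equation}\label{eq:dual}
\FI(\nu)=\sup_\psi\int\big(2\,\mathrm{div}(\Sigma\psi)+2\langle g,\psi\rangle-\|\psi\|^2\big)\,d\nu,
\end{equation}
where $\psi$ runs over finite sums of the fields $\phi e_j$ above. The integrands are bounded and continuous, so $\FI$ is weakly lower semicontinuous on such measures.

\subsection{Theoretical Convergence Analysis}

As in \cite{BSGSH}, let
\[
L=\max\Big\{\sqrt{\Tr(C^{\alpha-2})L_\tau^2+\Tr(C^\alpha)L_{\Phi_0}^2},\;L_{\Phi_0}\Big\}.
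\]
Assumptions \ref{a2} and \ref{a3} imply
\begin{equation}\label{eq:lip}
\|g_\theta(x)-g_\theta(x')\|^2\le2L^2\|x-x'\|^2.
\end{equation}

\begin{theorem}[Convergence bound]\label{thm}
Let Assumptions \ref{a1}--\ref{a4} hold, let $N\ge1$, and let $0<\gamma\le1/(2\|C\|^{\alpha/2}L)$. Then
\begin{equation}\label{eq:main}
\frac1{N\gamma}\int_0^{N\gamma}\FI(\nu_t)\,dt\le\frac{2\,\KL(\nu_0\|\post)}{N\gamma}+8\,\Tr(C^\alpha)L^2\gamma+A_1\tau^2+A_2\epsilon_\tau^2,
\end{equation}
with either of the following choices of constants.
\begin{itemize}
\item[(i)] $A_1=4K^2$ and $A_2=4\,\Tr(C^{\alpha-2})$, for any $K$ such that $\frac1{N\gamma}\int_0^{N\gamma}\E\|M_\tau X_t\|^2dt\le K^2\tau^2$.
\item[(ii)] If $\rho$ is bounded, or if $\nu_0$ has a finite second moment, then $A_1$ and $A_2$ can be taken finite and independent of $\gamma$, $\tau$, $\epsilon_\tau$ and $D_0$. They may depend on $N$ and $\nu_0$.
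\end{itemize}
\end{theorem}

\begin{proof}[Proof (Sketch)]
Let $\Sigma(g+a)$ and $\Sigma(g+b)$ be the drifts of $X$ forward and backward in time. Since the exact diffusion is reversible, the time-integrated mean square of $b$ exceeds that of $a$ by at most $4\,\KL(\nu_0\|\post)$. The Fisher information is at most the mean square of $(a+b)/2$. An increment of $X$ equals the integral of $\Sigma(a-b)/2$ plus noise. The term $(a-b)/2$ in the parallelogram law therefore absorbs the discretization error, up to the noise. Appendix \ref{app} contains the complete proof.
\end{proof}

\begin{remark}[Constants]
The first two terms in \cite{BSGSH} have coefficients $4$ and $16\sqrt{\Tr(C^\alpha)}+64$, where \eqref{eq:main} has $2$ and $8$. The proof there ends with the constants of (i), with $16+4/\Tr(C^\alpha)$ in place of $4$. It uses the bound $\|M_\tau x\|\le K\tau$ for all $x$. Since $M_\tau$ is linear, that bound holds only if $C=C_{\mu_0}$. Part (i) needs it only on average, and part (ii) proves the asserted independence of $\gamma$, $\tau$ and $\epsilon_\tau$ without it. In (ii), neither the hypothesis nor the dependence on $N$ can be dropped (Section \ref{sec:ex}).
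\end{remark}

\begin{remark}[Step size]
The proof in \cite{BSGSH} is carried out for $\gamma\le1/(\sqrt{128\,\Tr(C^\alpha)}\,L)$. Our range contains this one, because $\|C\|^\alpha\le\Tr(C^\alpha)$. The statement there is printed with the trace outside the square root. We cover that range too when $\Tr(C^\alpha)\ge1/32$, and for small traces the printed version can fail (Section \ref{sec:ex}).
\end{remark}

\begin{corollary}[Stationarity]\label{cor}
Suppose in addition that $C=C_{\mu_0}$, or that $\nabla\Phi_0$ is bounded and $\nu_0$ has a finite second moment. Then $A_1$ and $A_2$ can be taken independent of $N$ as well. The averaged Fisher information is thus $\mathcal O(1/(N\gamma))$ up to a bias $\mathcal O(L^2\gamma+\tau^2+\epsilon_\tau^2)$.
\end{corollary}

\section{Stylized Examples}\label{sec:ex}

The following examples account for the differences between Theorem \ref{thm} and the printed statement. In all of them $\alpha=3$, $D_0=1$, $S_\theta=S$ and $\nu_0=\post$. Hence $\epsilon_\tau=0$, the initial KL divergence vanishes, and the product assumptions of \cite{BSGSH} hold.

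\paragraph{The ratios $p_j$ must be bounded} Let $\Phi_0$ be constant and $\mu_{0j}=\lambda_j^4$, with $L_\tau=(1-e^{-\tau})^{-1}$. For $0<t\le\gamma$, the measure $\nu_t$ is a product of centered Gaussians with variances at least $2t\lambda_j^3$. The ratio of these variances to $\mu_{0j}$ tends to infinity. So $\nu_t\perp\post$ and $\FI(\nu_t)=\infty$.

\paragraph{The printed step size can be unstable} Let $\Phi_0$ be constant and $C=C_{\mu_0}$. Then $S(\tau,x)=-x$ for every $\tau$, and $L=\sqrt{\Tr\,C}$. Each step multiplies the first coordinate by $1-\gamma\lambda_1^2$ and adds noise. Take $\gamma=1/(\sqrt{128}\,\Tr(C^3)L)$. Replacing $C$ by $cC$ multiplies $\gamma\lambda_1^2$ by $c^{-3/2}$, so we can arrange that $\gamma\lambda_1^2>2$.

The variance $v_t$ of $X_t^{(1)}$ then grows exponentially along the grid, and $v_t\ge(1-(t-\ut)\lambda_1^2)^2v_{\ut}$. Since $\FI(\nu_t)\ge\lambda_1(v_t-\lambda_1)^2/v_t$, the averaged Fisher information is unbounded in $N$. The printed bound, after letting $\tau\to0$, does not depend on $N$.

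\paragraph{The constants can depend on $N$} Let $\lambda_1=1$, $\mu_{01}=1/2$ and $\mu_{0j}=\lambda_j$ for $j\ge2$, with $L_\tau=2$. Let $\Phi_0(x)=V(x^{(1)})-(x^{(1)})^2$, where $V$ is smooth, $V'$ and $V''$ are bounded, and $e^{-V}$ is integrable. This likelihood comes from $\mathbf y=0$, $\rho(r)=-\log r$ on $(0,1)$, and $\mathcal A=-\exp(-e^{-\Phi_0})$.

The first marginal of the posterior is proportional to $e^{-V}$. The coordinate $z_t=X_t^{(1)}$ follows the Euler scheme with drift $\eta z-V'(z)$, where $\eta=2-s_1>0$ and $\eta\sim2\tau$ as $\tau\to0$. By \eqref{eq:weak} and a cutoff, every smooth $\phi$ with $|\phi|\le1$ and bounded derivative satisfies
\begin{equation}\label{eq:test}
\FI(\nu_t)^{1/2}\ge\big|\E(\phi'-V'\phi)(z_t)\big|.
\end{equation}

Take $V(z)=\sqrt{1+z^2}$ and put $q=1+\eta\gamma$. Unrolling the recursion gives
\[
\lim_{n\to\infty}q^{-n}z_{(k+n)\gamma}=z_{k\gamma}+G_k+R_k,\qquad|R_k|\le1/\eta,
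\]
where $G_k$ is a nondegenerate centered Gaussian, independent of the past, whose law does not depend on $k$. The event that the limit is nonzero is the same for every $k$. Its conditional probability at time $k\gamma$ is at least $\mathbb P(G_0>1/\eta)>0$, so it is almost sure by L\'evy's zero--one law. Hence $|z_t|\to\infty$ in probability.

Now \eqref{eq:test} with $\phi=V'$ gives $\liminf_{t\to\infty}\FI(\nu_t)\ge1$, however small $\gamma$ and $\tau$ are. So $A_1$ cannot be uniform in $N$, and the stationarity statement \cite[Corollary 2]{BSGSH} needs a further hypothesis, such as those of Corollary \ref{cor}.

\paragraph{A moment condition is needed} In the same model take $V(z)=\cos z+\frac35\log(1+z^2)$, $N=1$, $\gamma=\tau^2$ and $R=\tau^{-4}$, and let $\tau\to0$. Let $\phi(z)=\chi(z/R)\sin z$, where $0\le\chi\le1$ is a nonzero smooth function supported in $[1,2]$. For $t\le\gamma$ we have $\E|z_t-(1+\eta t)z_0|=\mathcal O(\tau)$. With $F=\cos+\sin^2$, this gives
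\[
\E(\phi'-V'\phi)(z_t)=\E\big[\chi(z_0/R)\,F((1+\eta t)z_0)\big]+\mathcal O(\tau).
\]
If $z_0\ge R$, then as $t$ runs through $[0,\gamma]$ the argument of $F$ sweeps an interval of length at least $\eta\gamma R\asymp1/\tau$. The time average of $F$ is therefore $\frac12+\mathcal O(\tau)$. Also $\E\chi(z_0/R)\asymp R^{-1/5}=\tau^{4/5}$. By \eqref{eq:test} and Jensen's inequality, the averaged Fisher information is at least of order $\tau^{8/5}$. A bound with $A_1$ independent of $\gamma$ and $\tau$ would make it $\mathcal O(\tau^2)$.

\section{Discussion and Conclusion}

The usual proof writes an increment of the chain as drift plus noise, and so it has to estimate the drift. Writing the same increment in both time directions leaves only the deviation from the reversible dynamics, which the entropy already controls.

The argument is also useful in $\mathbb R^d$. With $\Sigma=I$ and an exact $L$-Lipschitz gradient, Steps 1--3 below give the bound $2\,\KL/(N\gamma)+2L^2d\gamma$ for $\gamma\le1/L$. In \cite[Theorem 2]{BCESZ} the second term is $8L^2d\gamma$, for $\gamma<1/(6L)$.

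Our last two examples use an unbounded noise density, which \cite{BSGSH} allows. We have not determined whether boundedness of $\rho$ alone makes the constants uniform in $N$.

\appendix

\section{Proof of the Convergence Theorem}\label{app}

\subsection{Useful Results}

Besides L\'evy's characterization of Brownian motion, we use three textbook facts.

\begin{itemize}
\item[(F1)] \emph{Reversibility} \cite[Chapter 2]{Roy}. Let $e^{-U}$ be a probability density on $\mathbb R^d$, with $U\in C^2$ and $\nabla U$ Lipschitz. If $dZ_t=-\nabla U(Z_t)dt+\sqrt2\,dB_t$ and $Z_0\sim e^{-U}$, then $(Z_t)_{t\le T}$ and $(Z_{T-t})_{t\le T}$ have the same law.
\item[(F2)] \emph{Girsanov's theorem} \cite[Chapter 10]{DZ}. Let $h$ be progressively measurable with $\int_0^T\|h_t\|^2dt$ bounded. Then $\exp(\int_0^T\langle h,dW\rangle-\frac12\int_0^T\|h\|^2dt)$ is a probability density. Under it, the law at time $0$ is unchanged and $W-\int_0^\cdot h\,dt$ is a cylindrical Wiener process.
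\item[(F3)] \emph{Entropy} \cite[Section 9.4]{AGS}, \cite[Proposition 3.1]{Leo}. The KL divergence is weakly lower semicontinuous and does not increase under measurable maps. If $\KL(P\|Q)<\infty$ and $\E_Qe^{|F|}<\infty$, then $F\in L^1(P)$ and $\E_PF\le\KL(P\|Q)+\log\E_Qe^F$.
\end{itemize}

\subsection{Lemmas}

Put $T=N\gamma$ and $\KL_0=\KL(\nu_0\|\post)$, which we may assume finite. For a process $f$, write
\[
\En(f)=\frac1T\int_0^T\E\|f_t\|^2dt.
\]
With $a_t=g_\theta(X_{\ut})-g(X_t)$, the algorithm \eqref{eq:alg} reads, for $s\le t$,
\begin{equation}\label{eq:fwd}
X_t-X_s=\Sigma\int_s^t\big(g(X_r)+a_r\big)dr+\sqrt2\,\Sigma(W_t-W_s).
\end{equation}
In both lemmas we assume $\E\|X_0\|^2<\infty$. As $g$ and $g_\theta$ are Lipschitz, $t\mapsto X_t$ is then continuous in $L^2$ and $\En(a)<\infty$.

\begin{lemma}[Backward drift]\label{l1}
We have $\nu_t\ll\post$ for all $t\le T$. There are a process $b$ with $\En(b)\le\En(a)+4\,\KL_0/T$ and a cylindrical Wiener process $\widehat W$, for the filtration of $(X_{T-t})_{t\le T}$, such that for $s\le t\le T$
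\begin{equation}\label{eq:bwd}
X_s-X_t=\Sigma\int_s^t\big(g(X_r)+b_r\big)dr+\sqrt2\,\Sigma(\widehat W_{T-s}-\widehat W_{T-t}).
\end{equation}
\end{lemma}

\begin{proof}
On $C([0,T];H)$, let $P$ be the law of $X$, let $\widehat P$ be the law of its time reversal, and let $Q$ be the law of the solution of
\begin{equation}\label{eq:exact}
dY_t=\Sigma g(Y_t)\,dt+\sqrt2\,\Sigma\,dW_t
\end{equation}
with $Y_0\sim\post$. By Assumption \ref{a4}, $Y$ splits into independent blocks: the first $D_0$ coordinates, and each later coordinate. After dividing coordinate $j$ by $\sigma_j$, every block has the form in (F1). So $Q$ is invariant under time reversal, and
\begin{equation}\label{eq:ent}
\KL(\widehat P\|Q)=\KL(P\|Q)\le\KL_0+\tfrac T4\,\En(a).
\end{equation}
The inequality is the usual Girsanov bound. Indeed, let $a^n$ be $a$ switched off once $\int_0^t\|a_r\|^2dr$ reaches $n$, and let $X^n$ solve \eqref{eq:fwd} from $X_0$ with $a^n$ in place of $a$. The change of measure (F2) with $h=-a^n/\sqrt2$ makes $X^n$ a solution of \eqref{eq:exact} started from $\nu_0$, at an entropy cost $\frac T4\En(a^n)$. Changing the initial law to $\post$ adds $\KL_0$. Since $\mathbb P(X^n=X)\to1$, (F3) gives \eqref{eq:ent}. In particular $P\ll Q$, so $\nu_t\ll\post$.

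Let $B$ be the noise in \eqref{eq:exact}, viewed as a function of the path $\omega$:
\[
\sqrt2\,B_t^{(j)}=\sigma_j^{-1}\big(\omega_t^{(j)}-\omega_0^{(j)}\big)-\int_0^tg^{(j)}(\omega_r)\,dr.
\]
It is a cylindrical Wiener process under $Q$. For every bounded adapted step process $h$ with finitely many nonzero coordinates, (F2) and (F3) give
\[
\E_{\widehat P}\int_0^T\langle h,dB\rangle\le\KL(\widehat P\|Q)+\frac12\,\E_{\widehat P}\int_0^T\|h\|^2dt.
\]
Rescaling $h$ shows that the left side is a linear functional of norm at most $(2\,\KL(\widehat P\|Q))^{1/2}$ in $L^2(dt\otimes\widehat P;H)$. By the Riesz theorem it equals $\E_{\widehat P}\int_0^T\langle h,c\rangle dt$ for a predictable $c$ with $\E_{\widehat P}\int_0^T\|c\|^2dt\le2\,\KL(\widehat P\|Q)$.

The coordinates of $\widehat W=B-\int_0^\cdot c\,dt$ are therefore continuous $\widehat P$-martingales. They have the same brackets as under $Q$, because $\widehat P\ll Q$. By L\'evy's characterization, $\widehat W$ is a cylindrical Wiener process under $\widehat P$. Evaluate $\widehat W$ and $c$ on the reversed path of $X$, and set $b_t=\sqrt2\,c_{T-t}$. This gives \eqref{eq:bwd}, and \eqref{eq:ent} gives the bound on $\En(b)$.
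\end{proof}

\begin{lemma}[Nelson's duality]\label{l2}
For almost every $t$, $\FI(\nu_t)\le\E\big\|\tfrac12(a_t+b_t)\big\|^2$.
\end{lemma}

\begin{proof}
Let $t<T$ be a Lebesgue point of $r\mapsto b_r\in L^2(\mathbb P;H)$, and let $\phi$ and $j$ be as in \eqref{eq:weak}. For small $h>0$, the increment $\delta=X_{t+h}-X_t$ equals $h\Sigma(g(X_t)+a_t)+\sqrt{2h}\,Z$, where $Z\sim\mathcal N(0,C^\alpha)$ is independent of the past. As $h\downarrow0$,
\begin{align*}
h^{-1}\E\big[\phi(X_t)\,\delta^{(j)}\big]&=\sigma_j\,\E\big[\phi(X_t)\,(g(X_t)+a_t)^{(j)}\big],\\
h^{-1}\E\big[(\phi(X_{t+h})-\phi(X_t))\,\delta^{(j)}\big]&\to2\sigma_j^2\,\E\big[\partial_j\phi(X_t)\big],\\
h^{-1}\E\big[\phi(X_{t+h})\,\delta^{(j)}\big]&\to-\sigma_j\,\E\big[\phi(X_t)\,(g(X_t)+b_t)^{(j)}\big].
\end{align*}
The first two lines follow from the formula for $\delta$, the second by dominated convergence since $\nabla\phi$ is bounded. The third follows from \eqref{eq:bwd} on $[t,t+h]$, whose noise is centered and independent of $X_{t+h}$. The left sides of the first two lines add up to that of the third, so
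\[
\E\big[\phi(X_t)\,\tfrac12(a_t+b_t)^{(j)}\big]=-\E\big[(\sigma_j\partial_j\phi+g^{(j)}\phi)(X_t)\big].
\]
This is \eqref{eq:weak} with $w(X_t)=\E[\frac12(a_t+b_t)\mid X_t]$. Jensen's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Assume first that $\E\|X_0\|^2<\infty$, and put $v=(a-b)/2$. Then $\En(v)<\infty$ by Lemma \ref{l1}.

\paragraph{Step 1: Applying the parallelogram law} By Lemmas \ref{l2} and \ref{l1},
\begin{equation}\label{eq:par}
\frac1T\int_0^T\FI(\nu_t)\,dt+\En(v)\le\frac{\En(a)+\En(b)}2\le\frac{2\,\KL_0}T+\En(a).
\end{equation}

\paragraph{Step 2: Bounding the increments} Subtract \eqref{eq:bwd} from \eqref{eq:fwd}, with $s=\ut$, and divide by $2$. The exact drift cancels:
\[
\Delta_t:=X_t-X_{\ut}=\Sigma\int_{\ut}^tv_r\,dr+\xi_t.
\]
Here $\xi_t$ is half the difference of the two noise terms, so $\E\|\xi_t\|^2\le2(t-\ut)\Tr(C^\alpha)$. By Cauchy--Schwarz,
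\[
\E\|\Delta_t\|^2\le2(t-\ut)\Big(\|C\|^\alpha\int_{\ut}^{\ut+\gamma}\E\|v_r\|^2dr+2\,\Tr(C^\alpha)\Big).
\]
Averaging over $t\in[0,T)$ gives $\En(\Delta)\le\gamma^2\|C\|^\alpha\En(v)+2\gamma\,\Tr(C^\alpha)$.

\paragraph{Step 3: Absorbing the discretization error} By \eqref{eq:lip} and \eqref{eq:split},
\[
\|a_t\|^2\le4L^2\|\Delta_t\|^2+4\|M_\tau X_t\|^2+4\,\Tr(C^{\alpha-2})\epsilon_\tau^2.
\]
Insert this and Step 2 into \eqref{eq:par}. On the right, $\En(v)$ has coefficient $4L^2\gamma^2\|C\|^\alpha\le1$, so it is absorbed by the left side. We obtain
\begin{equation}\label{eq:core}
\frac1T\int_0^T\FI(\nu_t)\,dt\le\frac{2\,\KL_0}T+8\,\Tr(C^\alpha)L^2\gamma+4\,\En(M_\tau X)+4\,\Tr(C^{\alpha-2})\epsilon_\tau^2.
\end{equation}
For general $\nu_0$, apply \eqref{eq:core} conditionally on $\|X_0\|\le n$ and let $n\to\infty$. The right side converges to the unconditioned one. The conditional laws of $X_t$ converge to $\nu_t$ in total variation, so $\nu_t\ll\post$, and \eqref{eq:core} follows from \eqref{eq:dual} and Fatou's lemma. This proves (i).

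\paragraph{Step 4: Bounding the score mismatch} In case (ii) we have $\E\|X_0\|^2<\infty$. For bounded $\rho$ this follows from (F3): $\post$ is dominated by a multiple of the Gaussian $\mu_0$, so it integrates $e^{\kappa\|x\|^2}$ for small $\kappa>0$.

Let $c$ denote constants independent of $\gamma$, $\tau$, $\epsilon_\tau$ and $D_0$; they involve $\Phi_0$ only through $L_{\Phi_0}$ and $\|\nabla\Phi_0(0)\|$. Since $S_\theta$ is within bounded distance of the linear map $S$, we have $L_\tau\ge\sup_js_j\ge\min\{1,p_1\}$. The step-size condition thus gives $T\le c$ for fixed $N$. Since the $s_j$ are bounded uniformly in $\tau$, we also have $\|g_\theta(x)\|\le c(1+\epsilon_\tau+\|x\|)$. Gr\"onwall's lemma applied to \eqref{eq:alg} yields $\sup_{t\le T}\E\|X_t\|^2\le c(1+\epsilon_\tau^2)$. By \eqref{eq:M},
\begin{equation}\label{eq:mis}
\En(M_\tau X)\le c\min\{\tau,1\}^2(1+\epsilon_\tau^2)\le c(\tau^2+\epsilon_\tau^2).
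\end{equation}
Together with \eqref{eq:core}, this proves (ii).
\end{proof}

\section{Proof of Corollary \ref{cor}}

If $C=C_{\mu_0}$, then $M_\tau=0$ and Theorem \ref{thm}(i) applies with $K=0$.

If $\nabla\Phi_0$ is bounded, put $R=\epsilon_\tau+\|C\|\sup\|\nabla\Phi_0\|$ and $\beta_j=\lambda_j^{\alpha-1}s_j$. Since $s_j\le L_\tau$, the step-size condition gives $\gamma\beta_j\le1/2$. A step of length $r\le\gamma$ multiplies $s_jX^{(j)}$ by $1-r\beta_j$. It then adds a term of size at most $r\beta_jR$ and independent centered noise of variance $2r\beta_j\lambda_js_j$. Summing the geometric series gives, for all $t\ge0$ and all $j$,
\[
\big\|s_jX_t^{(j)}\big\|_{L^2}\le s_j\big\|X_0^{(j)}\big\|_{L^2}+R+\sqrt{2\lambda_js_j}\le c(1+\epsilon_\tau),
\]
with $c$ independent of $N$. By \eqref{eq:M} and $\Tr(C^{\alpha-2})<\infty$, the bound \eqref{eq:mis} now holds uniformly in $N$. Inserting it into \eqref{eq:core} proves the corollary. \qed

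\end{document}
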